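# The Storage and Budget Overhead of Near-Optimal Service Placement at Two Time Scales

Claude

*Autonomous unpublished manuscript*

***Abstract*—An edge network fixes its service placement for a frame and reschedules requests in every slot. Finding a near-optimal placement is NP-hard, but an operator can compensate by multiplying the storage and the replication budget by a factor $\beta$, while leaving communication and computation capacities unchanged. Given the demand of each slot, how large must $\beta$ be for a polynomial-time algorithm to serve, in expectation, a $1-\epsilon$ fraction of the original optimum? For unit-size requests, integer demands and capacities, and computation capacities bounded by a constant, we show that the answer is $(1+o(1))(\ln 2)^2/(\epsilon\ln(1/\epsilon))$ as $\epsilon\to0$. A rounding algorithm attains this value, and no algorithm improves its leading constant unless NP = RP. For arbitrary heterogeneous services and capacities, the same algorithm needs only $\beta=O(\epsilon^{-1}\log^2(1/\epsilon))$. If computation capacities may be large, even a single slot requires $\beta=\Omega(\epsilon^{-1/2})$ unless NP = RP.**

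***Index Terms*—Mobile edge computing, service placement, resource augmentation, hardness of approximation, randomized rounding.**

## I. Introduction

An edge cloud can process a data-intensive request only if it stores the code and data of the requested service. Copying a service is slow and costly, whereas redirecting a request is cheap. Farhadi *et al.* [1] therefore place services once per *frame*, under storage limits and a replication budget, and schedule requests once per *slot*, under communication and computation limits.

Most guarantees for service placement keep all resources fixed. Greedy algorithms have provable ratios when the objective is submodular [1], [2], and a constant ratio is known for a reward model with storage constraints [3]. Such ratios cannot approach one. The problem of [1] contains maximum coverage, so beating $1-1/e$ is NP-hard [4]. Poularakis *et al.* [5] reach the optimum by randomized rounding [6], but their solution may exceed computation and bandwidth capacities as well as storage.

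The budget in [1], however, is a parameter chosen by the operator, and storage can be added without adding processors or spectrum. This suggests a different question: *how much extra storage and budget let an efficient algorithm come within $\epsilon$ of the optimum, without overloading any processor or link?* For submodular objectives, a factor $O(\log(1/\epsilon))$ suffices. We show that computation constraints make the required factor exponentially larger. Admitting one more request may displace a whole chain of others, and every link of the chain needs its own replica.

The closest technical work concerns sampling edges from a fractional matching. Analyses based on concentration of vertex loads oversample by a factor of order $\epsilon^{-2}$ or more [7], [8]. A union bound over vertex covers, of the kind used in [9], gives $O(1/\epsilon)$ for fractional perfect matchings. Goel, Kapralov and Khanna [10] determine, up to a factor $\ln^2 n$, the sampling rate that preserves a perfect matching in a regular bipartite graph on $2n$ vertices. Our setting has two further difficulties: one replica opens many edges at once, and heterogeneous scheduling is not a matching problem. We know of no earlier tight bound on the overhead.

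### A. Summary of Contributions

Call an instance *unit* if each request needs one unit of communication and one of computation, and the demands and these two kinds of capacity are integers. Put
$$\beta^*(\epsilon)=\frac{(\ln 2)^2}{\epsilon\ln(1/\epsilon)}.$$

1) We prove that overhead $(1-o(1))\beta^*(\epsilon)$ is necessary unless NP = RP, even for unit instances with all communication and computation capacities equal to one.

2) We give an algorithm with overhead $(1+o(1))\beta^*(\epsilon)$ on unit instances whose computation capacities are at most $(1/\epsilon)^{o(1)}$.

3) We prove that the same algorithm has overhead $O(\epsilon^{-1}\log^2(1/\epsilon))$ on every instance.

4) For one slot, which is the optimization problem stated in [1], we prove that overhead $\Omega(\epsilon^{-1/2})$ is necessary unless NP = RP. This bound uses large computation capacities.

5) As a by-product, we determine the leading term of the worst-case loss when a bipartite fractional matching is sampled at a high rate.

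## II. Problem Formulation

### A. System Model

We use the model of [1]. There is a set $N$ of edge clouds and a set $L$ of services. Cloud $n$ has storage $R_n$, communication capacity $K_n$ and computation capacity $W_n$. Service $l$ has size $r_l$. Each of its requests uses $\kappa_l>0$ units of communication at its *origin*, where it is submitted, and $\omega_l>0$ units of computation at its *server*, where it is processed. The indicator $a_{lnm}$ says whether server $m$ may process requests for $l$ from origin $n$.

A *replica* is a pair $j=(l,m)$. Placing it costs $c_j\ge0$, and the cost is zero if the replica is left over from the previous frame. The budget is $B$. The frame has $T$ slots, and $\lambda^t_{ln}$ is the demand for $l$ at $n$ in slot $t$. We call $(l,n)$ a request *type*.

### B. Underlying Optimization Problem

A *schedule* for slot $t$ assigns an amount $f_{jn}\ge0$ of type $(l,n)$ to replica $j=(l,m)$, with $f_{jn}=0$ unless $a_{lnm}=1$. Writing $f_j=\sum_nf_{jn}$, we require
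$$\sum_m f_{(l,m)n}\le\lambda^t_{ln}\qquad\forall l,n,\tag{1a}$$
$$\sum_{l,m}\kappa_lf_{(l,m)n}\le K_n\qquad\forall n,\tag{1b}$$
$$\sum_l\omega_lf_{(l,m)}\le W_m\qquad\forall m.\tag{1c}$$
The value of the schedule is $\sum_jf_j$. For a placement $S\subseteq L\times N$, let $\Omega_t(S)$ be the largest value of a schedule that uses only replicas in $S$, and let $\Omega(S)=\sum_t\Omega_t(S)$.

A placement is *$\beta$-feasible* if
$$\sum_{l:(l,m)\in S}r_l\le\beta R_m\quad\forall m,\qquad\qquad\sum_{j\in S}c_j\le\beta B.\tag{2}$$
Let OPT be the maximum of $\Omega$ over 1-feasible placements. Our algorithms discard all replicas with $r_l>R_m$ or $c_j>B$, which does not change OPT.

**Definition 1.** *An $(\epsilon,\beta)$-algorithm is a randomized polynomial-time algorithm that always returns a $\beta$-feasible placement $S$ and satisfies $\mathbb E\,\Omega(S)\ge(1-\epsilon)\mathrm{OPT}$. We call $\beta$ its overhead.*

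*Discussion:* In [1], the placement is optimized for the average demand of the frame, which is the case $T=1$. For general $T$, the objective counts the requests actually served over the frame. The slots may also be read as equally likely demand scenarios.

## III. Complexity Analysis

### A. Preliminaries

A Label Cover instance is a biregular bipartite graph with sides $\mathcal U,\mathcal Y$ and a map $\pi_{uy}:\Sigma\to\Gamma$ on each edge. A labeling assigns elements of $\Sigma$ to $\mathcal U$ and elements of $\Gamma$ to $\mathcal Y$. It satisfies edge $uy$ if $\pi_{uy}$ maps the label of $u$ to that of $y$.

For each $\delta>0$ there are fixed alphabets for which it is NP-hard to distinguish *yes-instances*, where some labeling satisfies all edges, from *no-instances*, where every labeling satisfies at most a $\delta$ fraction [11], [12]. By taking disjoint copies, we assume $|\mathcal U|\ge1/\delta$.

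We pad vertices with random coordinates, in the spirit of [13], and hash labels as in Feige's partition systems [4]. Fix an integer $d\ge1$. The elements of $\mathcal U^d$ will be servers, called *hosts*. The elements of $\Sigma^d$ will be services, called *label services*.

A *probe* of $y\in\mathcal Y$ is a pair $P=(m,\nu)$ such that coordinate $m_\nu$ of host $m$ is adjacent to $y$. It maps a label service $l$ to $P(l)=\pi_{m_\nu y}(l_\nu)$. All $y$ have the same number of probes, and a uniform probe of a uniform $y$ has a uniform host.

Given a placement, let $L_m$ be the list of label services on host $m$. The *image* of $P$ is $P(L_m)$. Given a map $h:\Gamma\to[Q]$, the probe is *$q$-open* if $h$ takes the value $q$ on its image.

**Lemma 1.** *In a no-instance, suppose that all lists have size at most $\Lambda$. Then two independent uniform probes of a uniform $y$ have intersecting images with probability at most $\Lambda^2\delta$.*

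*Proof.* Label each $y$ by a uniform element of the image of a uniform probe. For each $u$, choose $(m,\nu)$ uniformly subject to $m_\nu=u$, and label $u$ by coordinate $\nu$ of a uniform element of $L_m$. Use arbitrary labels for empty lists. For a uniform edge $uy$, the two choices are independent uniform probes of $y$. If their images intersect, the edge is satisfied with probability at least $\Lambda^{-2}$. □

### B. Having Many Slots

**Theorem 1.** *For large integers $\beta$ there is $\epsilon_\beta=((\ln2)^2-o(1))/(\beta\ln\beta)$ such that, unless NP = RP, no $(\epsilon,\beta)$-algorithm with $\epsilon<\epsilon_\beta$ exists. This holds for unit instances with $K_n=W_n=1$ for all $n$, even if the algorithm must respect only the storage constraints or only the budget constraint in (2).*

*Proof.* Each slot will consist of parallel chains, as in the sampling lower bound of [10]. Put
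$$Q=1+\lceil(\beta+1)/\ln2\rceil,\qquad \ell=\lceil\log_2(Q\ln\beta)\rceil.$$
The constants $d\ge2$, $\Lambda$ and $\delta$ are chosen below and depend only on $\beta$.

*Construction:* Label services have size 1 and cost 1. One further service, called 0, has size $1/\beta$ and is already present everywhere, so it costs nothing. Set $R_n=1+1/\beta$ and $B=|\mathcal U|^d$.

Create a slot for every choice of $y\in\mathcal Y$, a map $h:\Gamma\to[Q]$, and probes $P_{q,i}$ of $y$ ($q\in[Q]$, $i\in[\ell]$) with distinct hosts $m_{q,i}$. The slot has its own spare server, its own origins $o_{q,i}$, and its own root origin, which we denote by $o_{q,0}$ for every $q$. In this slot, each of these origins has one request for each service, and there is no other demand. The permitted assignments are as follows.

- For $i\ge1$, origin $o_{q,i}$ may use service 0 at $m_{q,i}$.
- Origin $o_{q,\ell}$ may also use service 0 at the spare server.
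- Origin $o_{q,i-1}$ may use label service $l$ at $m_{q,i}$ if $h(P_{q,i}(l))=q$.

The instance has polynomial size. We may assume that every placement keeps service 0 when bounding its value from above.

Scheduling a slot is a matching problem between $Q\ell+1$ origins and $Q\ell+1$ servers. In a perfect matching, the root takes some $m_{q,1}$. This forces $o_{q,1}$ onto $m_{q,2}$, and so on along the chain. Hence the slot has value $Q\ell+1$ if, for some $q$, all of $P_{q,1},\dots,P_{q,\ell}$ are $q$-open. We then call the slot *good*. Otherwise its value is $Q\ell$.

*Claim:* In a yes-instance, some 1-feasible placement makes every slot good. In a no-instance, a placement that satisfies either part of (2) makes at most a $2/\ln\beta$ fraction of the slots good.

*Proof of the claim:* Given a satisfying labeling, store on each host service 0 and the tuple of labels of its coordinates. Every probe of $y$ is then $q$-open, where $q$ is the value of $h$ on the label of $y$.

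Now take a no-instance. Either part of (2) makes the average list size at most $\beta+1$. Choose $y$, $h$ and the probes uniformly, with the probes independent given $y$. Empty every list longer than $\Lambda$. By Markov's inequality, this affects a chosen host with probability at most $Q\ell(\beta+1)/\Lambda$. By Lemma 1, the images are then pairwise disjoint except with probability $(Q\ell)^2\Lambda^2\delta$.

For fixed probes with disjoint images, the events that $P_{q,i}$ is $q$-open are independent over the choice of $h$. Their probabilities are at most $F(m_{q,i})$, where
$$F(m)=1-(1-1/Q)^{|L_m|}.$$
By concavity and the choice of $Q$, we have $\mathbb EF\le1-(1-1/Q)^{\beta+1}\le1/2$.

Let $\bar F(y)$ be the average of $F$ over the probes of $y$, and let $F_\nu(u)=\mathbb E[F(m)\mid m_\nu=u]$. The functions $F_\nu-\mathbb EF$ are projections of $F$ onto mutually orthogonal subspaces. Since $\bar F(y)$ averages $F_\nu(u)$ over $\nu$ and the neighbors $u$ of $y$, Jensen's inequality gives
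$$\operatorname{Var}\bar F\le\frac1d\sum_\nu\operatorname{Var}F_\nu\le\frac{\operatorname{Var}F}d\le\frac1d.$$
So the probability that the images are disjoint and a given chain is entirely open is at most $\mathbb E\bar F^\ell\le2^{-\ell}+\ell/\sqrt d$. Altogether, some chain is open with probability at most
$$\frac1{\ln\beta}+\frac{Q\ell}{\sqrt d}+\frac{Q\ell(\beta+1)}\Lambda+(Q\ell)^2\Lambda^2\delta.$$

Each probe has an unconstrained coordinate, so two hosts coincide with probability at most $1/|\mathcal U|\le\delta$. Conditioning on distinct hosts therefore multiplies the bound by at most $1/(1-(Q\ell)^2\delta)$. Taking $d$ and $\Lambda$ large, and then $\delta$ small, proves the claim.

Set $\epsilon_\beta=(1-2/\ln\beta)/(Q\ell+1)$, which has the stated asymptotics. No placement has value above $T(Q\ell+1)$. On a yes-instance, an $(\epsilon,\beta)$-algorithm thus exceeds $(1-\epsilon_\beta)T(Q\ell+1)$ with probability at least $1-\epsilon/\epsilon_\beta$. On a no-instance it never does. This gives NP = RP. □

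*Remark:* Solving for $\beta$ shows that the overhead must be at least $(1-o(1))\beta^*(\epsilon)$.

### C. Having One Slot

**Theorem 2.** *Let $\beta\ge1$ be an integer and $\epsilon<1/(32\beta^2+2)$. Unless NP = RP, there is no $(\epsilon,\beta)$-algorithm for unit instances with $T=1$, ample storage and arbitrary computation capacities.*

*Proof.* Take $d=1$ and $Q=16\beta^2$. Let $D$ be the number of probes of each $y$, and $G$ the number of pairs $(y,h)$.

*Construction:* The services are the label services, the free service 0, and a service $\star$. Hosts have ample computation. For each pair $(y,h)$ create:

- $Q$ servers, called *relays*, each with computation capacity $D$;
- a root origin with communication capacity $D$ and $D$ requests for $\star$, permitted at these relays;
- for each $q\in[Q]$ and each probe $P$ of $y$, an origin with communication capacity 1 and one request for each service other than $\star$. It may use service 0 at relay $q$, and label service $l$ at the host of $P$ if $h(P(l))=q$.

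A replica of a label service costs $1/|\mathcal U|$, a replica of $\star$ costs $1/G$, and $B=2$. No placement has value above $GD(Q+1)$.

*Claim:* In a yes-instance, $\mathrm{OPT}=GD(Q+1)$. In a no-instance with $\delta$ small enough, every $\beta$-feasible placement has value at most $GD(Q+1/2)$.

*Proof of the claim:* Given a satisfying labeling, store each host's label. For each $(y,h)$, place $\star$ on the relay $q$ to which the label of $y$ hashes. The $D$ origins attached to that relay move to their hosts, and the relay serves the root.

For a no-instance, let $n(y,h)$ count the relays holding $\star$, and let $s(y)$ be the average list size over the probes of $y$. The budget gives $\mathbb En+\mathbb Es\le2\beta$. Let $\phi_q$ be the fraction of probes of $y$ that are $q$-open. The pair $(y,h)$ contributes at most $D(Q+\gamma)$, where
$$\gamma=\min\Big\{1,\sum_{q:\text{ relay }q\text{ holds }\star}\phi_q\Big\}.$$

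Emptying the lists longer than $\Lambda$ lowers $\mathbb E\gamma$ by at most $2\beta Q/\Lambda$. After this, $\mathbb E_h\phi_q\le s(y)/Q$. Probes with disjoint images are open independently, so Lemma 1 gives $\mathbb E_y\operatorname{Var}_h\phi_q\le\Lambda^2\delta$. Hence
$$\mathbb E\gamma\le\mathbb E\min\{1,ns/Q\}+Q\Lambda\sqrt\delta+2\beta Q/\Lambda.$$
Since $\min\{1,ns/Q\}\le\sqrt{ns/Q}\le(n+s)/(2\sqrt Q)$, the first term is at most $1/4$. Taking $\Lambda$ large and then $\delta$ small gives $\mathbb E\gamma\le1/2$.

The relative gap is $1/(2Q+2)$, and we conclude as in Theorem 1. □

### D. Removing a Cause of Hardness

The instances of Theorem 1 need both their computation constraints and their many slots.

**Lemma 2.** *Consider unit instances.*

*1) If $T=1$ and $W_m\le W$ for all $m$, there is a $(0,W)$-algorithm.*

*2) If (1c) is removed, there is an $(\epsilon,O(\log(1/\epsilon)))$-algorithm for every $T$.*

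*Proof.* In a unit instance, schedules are flows in the network
$$\text{source}\xrightarrow{\,K_n\,}\text{origin }n\xrightarrow{\,\lambda_{ln}\,}\text{type }(l,n)\xrightarrow{\,\infty\,}\text{server }m\xrightarrow{\,W_m\,}\text{sink}.\tag{3}$$
The infinite arcs are *replica arcs*. Such an arc exists if $a_{lnm}=1$, and it is usable if $(l,m)$ is placed.

For 1), charge $c_j$ per unit of flow on the arcs of replica $j$. An optimal placement supports an integral flow of value OPT and charge at most $WB$. Use minimum-cost flow to find a largest integral flow with charge at most $WB$. The replicas it uses cost at most $WB$, and each server holds at most $W$ of them.

For 2), $\Omega_t(S)$ is the sum over $n$ of the demand at $n$ covered by $S$, truncated at $K_n$. So $\Omega$ is monotone and submodular. Each replica occurs in two packing constraints, and monotone submodular maximization under such constraints has a randomized constant-factor approximation [14]. Apply it repeatedly to the marginal function of the current placement. Each round adds a 1-feasible set and shrinks the expected gap to OPT by a constant factor. □

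### E. Summary of the Cases

Table I collects these bounds and those of the next section. The lower bounds assume NP ≠ RP.

**Table I. Overhead as $\epsilon\to0$**

| Instances | Necessary | Sufficient |
|---|---|---|
| Unit, no computation constraint | – | $O(\log(1/\epsilon))$ |
| Unit, $W_m\le W$ fixed, one slot | – | $W$ |
| Unit, $W_m\le W$ fixed, many slots | $(1-o(1))\beta^*(\epsilon)$ | $(1+o(1))\beta^*(\epsilon)$ |
| Arbitrary, one slot | $\Omega(\epsilon^{-1/2})$ | $O(\epsilon^{-1}\log^2(1/\epsilon))$ |
| Arbitrary, many slots | $(1-o(1))\beta^*(\epsilon)$ | $O(\epsilon^{-1}\log^2(1/\epsilon))$ |

## IV. Algorithms

### A. Placement by Oversampling

Consider the following linear program (LP). Its variables are a number $x_j\in[0,1]$ for each replica and a schedule $f^t$ for each slot. It maximizes $\sum_{t,j}f^t_j$ subject to $\sum_lr_lx_{(l,m)}\le R_m$, $\sum_jc_jx_j\le B$, and
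$$f^t_{jn}\le x_j\min\{\lambda^t_{ln},K_n/\kappa_l\},\qquad\omega_lf^t_j\le x_jW_m\qquad\text{for }j=(l,m).\tag{4}$$
Every 1-feasible placement gives a solution, so the LP value is at least OPT.

**Algorithm 1: Oversampled Placement**

*Input:* an instance and a rate $b\ge2$. Put $\beta=b+b^{2/3}+1$.

1. Solve the LP.
2. Independently for each replica $j$, make $\xi_j\sim\mathrm{Poisson}(bx_j)$ *draws* of $j$.
3. If $\sum_jc_j\xi_j>\beta B$, return the empty placement.
4. Remove all draws at every server $m$ with $\sum_lr_l\xi_{(l,m)}>\beta R_m$.
5. Return the replicas that still have a draw.

We first analyze one slot without steps 3 and 4. We will use the standard Poisson identity
$$\mathbb E[\xi_j\psi(\xi)]=\mathbb E[\xi_j]\;\mathbb E[\psi(\xi+\mathbf 1_j)],\tag{5}$$
where $\mathbf 1_j$ adds one draw of $j$.

### B. Analysis for Unit Instances

The constant $(\ln2)^2$ comes from the next lemma, which bounds the probability that sampling destroys every path of a flow.

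**Lemma 3.** *Let $g$ be a flow of value $k>0$ from $s$ to $s'$ with acyclic support. Each node $v\ne s$ has a parameter $\mu_v\in[0,W]$ and opens a random set of its incoming arcs, independently of the other nodes. If $\mu_v=0$, it opens all of them. Otherwise, each fixed set $F$ of its incoming arcs is entirely closed with probability at most $\exp(-b\,g(F)/\mu_v)$. Let $H=\sum_{v\ne s,s'}\mu_v$ and $0<\eta<1$. Then the probability that there is no open path from $s$ to $s'$ is at most $e^{-k\theta}$, where*
$$\theta=\frac{\eta b}W\exp\Big(-\frac{(\ln2)^2H}{(1-\eta)bk}\Big).$$

*Proof.* Keep only the support of $g$, and let $d_v$ be the flow through $v$. For an inner node put
$$\pi_v=1-\exp(-(1-\eta)bd_v/\mu_v),$$
with $\pi_v=1$ if $\mu_v=0$. Set $\theta_{s'}=\eta b/W$. In reverse topological order, define
$$\bar\theta_v=\sum_u\frac{g_{vu}}{d_v}\theta_u,\qquad\theta_v=\pi_v\bar\theta_v,$$
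using only the first formula at $s$. All these numbers are at most $\eta b/W$.

Now reveal the inner nodes in topological order. Call a node *reached* if an open path leads to it from $s$. Let $X$ be the sum of $g_{uv}\theta_v$ over arcs from revealed reached nodes $u$ to unrevealed nodes $v$. Initially only $s$ is revealed, and $X=k\bar\theta_s$.

We show that $e^{-X}$ is a supermartingale. Suppose $v$ is next, and let $a\in[0,d_v]$ be its inflow from reached nodes. Revealing $v$ subtracts $\theta_va$ from $X$, and adds $y=\bar\theta_vd_v$ if $v$ is reached. If $\mu_v=0$, then $X$ cannot decrease. Otherwise it suffices to prove
$$e^{-y}+(1-e^{-y})e^{-ba/\mu_v}\le e^{-\theta_va}.$$
The logarithm of the left side is convex in $a$ and vanishes at $a=0$, so we need only check $a=d_v$. Put $z=bd_v/\mu_v$, so that $y\le\eta z$. At $a=d_v$ that logarithm equals
$$-y+\ln\big(1+(e^y-1)e^{-z}\big)\le-y+ye^{y-z}\le-y\pi_v=-\theta_vd_v,$$
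as required.

When only $s'$ remains, $X=\theta_{s'}a$ for its inflow $a$ from reached nodes. It is then missed with probability at most $e^{-ba/W}\le e^{-X}$. The overall failure probability is therefore at most $e^{-k\bar\theta_s}$.

To bound $\bar\theta_s$, follow a random path from $s$ that leaves each node in proportion to $g$. It visits $v$ with probability $d_v/k$, and $\bar\theta_s/\theta_{s'}$ is the expected product of the $\pi_v$ along it. By Jensen's inequality,
$$\ln(\bar\theta_s/\theta_{s'})\ge\frac1k\sum_vd_v\ln\pi_v.$$
Finally, $\ln p\,\ln(1-p)\le(\ln2)^2$ for $0<p<1$. So for $\mu_v>0$,
$$-d_v\ln\pi_v=\frac{\mu_v}{(1-\eta)b}\ln(1-\pi_v)\ln\pi_v\le\frac{(\ln2)^2\mu_v}{(1-\eta)b}.$$
Hence $\bar\theta_s\ge\theta$. □

**Lemma 4.** *Let $b$ exceed a suitable absolute constant. Let $f$ be a schedule of value $V$ for one slot of a unit instance with $W_m\le W\le b^{1/3}$. Place each replica $j=(l,m)$ with $f_j>0$ independently with probability $1-\exp(-bf_j/W_m)$. Then the expected value of the best schedule is at least $(1-\epsilon)V$, where*
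$$\epsilon=\frac{(\ln2)^2}{(1-1/\ln b)^2\;b\,\ln\!\big(b/(W^2\ln^5b)\big)}.$$

*Proof.* Assume $V>0$, and work in network (3) without the nodes that carry no flow. Put $\eta=1/\ln b$. We sample in two independent rounds, at rates $\eta b$ and $(1-\eta)b$. The first round finds most of the flow, and the second supplies augmenting paths.

*Step 1: reducing the number of nodes.* Take $M$ duplicates of the network, with a common source and sink and independently sampled replicas. Put $U=MV$.

Call a node *light* if its flow is below $1/2$. Any collection of light nodes can be split into groups of total flow in $[1/2,1)$ and at most one lighter group. We group and contract in this way:

- first, the light origins;
- then, the light types under each resulting origin;
- finally, the light servers of each capacity.

A contracted origin or type gets one incoming arc of capacity 1. A contracted server gets one sink arc, with the common capacity of its members. Replica arcs keep their identities.

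The flow $f$ remains feasible. Conversely, the values that a feasible flow of the contracted network puts on replica arcs are feasible before contraction, because the original capacities are positive integers. For large $M$, the number of inner nodes is at most
$$(2U+1)+(4U+1)+(2U+W)\le9U.$$
Expected flow is additive over the duplicates. It thus suffices to show that the sampled contracted network carries $(1-\epsilon)U$ with probability tending to one as $M\to\infty$.

*Step 2: the first round.* Put $k_0=7WU/(\eta b)$, which is at most $U$. Consider a cut whose finite arcs have capacity below $U-k_0$. Its replica arcs carry more than $k_0$ under $f$, so none is sampled with probability at most $e^{-\eta bk_0/W}=e^{-7U}$. There are at most $2^{9U}$ cuts, and $9\ln2<7$. With probability tending to one, the first round therefore supports an integral flow $f^0$ of value $U_0\ge U-k_0$.

*Step 3: the second round.* Fix $f^0$, put $k=\epsilon U$, and assume $U_0<U-k$, since otherwise we are done. Form the residual network of $f^0$, including all replica arcs. Its finite arcs have positive integer capacities, and there are at most $18U+U_0\le19U$ of them. Cancelling cycles in $f-f^0$ gives an acyclic residual flow $g$ of value $U-U_0$, with $g\le f$ on forward replica arcs.

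Suppose the two rounds together do not support a flow of value $U-k$. Then some set $D$ of finite residual arcs, of capacity below $U-U_0-k$, separates the source from the sink in the sampled residual network. Such a set has at most $k_0$ arcs. The number of candidates is at most $(19eU/k_0)^{k_0}\le b^{k_0}$.

Fix a candidate $D$. Decompose $g$ into paths, discard those that meet $D$, and scale the rest down to value $k$. Call a server an *exit* if its sink arc has positive residual capacity and is not in $D$. Stop each path at its first exit, and identify all exits as one node $s'$. The resulting flow is acyclic. The servers that are not exits have total capacity at most $U_0+\operatorname{cap}(D)\le U$.

Apply Lemma 3 at rate $(1-\eta)b$, with $\mu_m=W_m$ for the other servers, $\mu_{s'}=W$, and $\mu_v=0$ elsewhere. Only forward replica arcs enter servers on these paths, and we open those sampled in the second round. The hypotheses hold because all arcs of a replica enter the same node, and the replicas owning a set $F$ of arcs satisfy $\sum_jf_j\ge g(F)$. Since $H\le U$, the choice of $\epsilon$ gives
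$$\theta\ge\frac{\eta(1-\eta)b}W\cdot\frac{W^2\ln^5b}b=(1-\eta)W\ln^4b.$$

An open path to an exit shows that $D$ does not separate. Also $(1-\eta)\epsilon\ge(\ln2)^2/(b\ln b)$. By the union bound, the failure probability is at most
$$b^{k_0}e^{-k\theta}\le\exp\Big(\frac{WU\ln^2b}b\big(7-(\ln2)^2\ln b\big)\Big).$$
For large $b$, this tends to zero as $M\to\infty$. □

### C. Analysis for Arbitrary Instances

For heterogeneous services we replace cuts by prices on computation. The optimal prices depend on the sample. We handle this dependence by a chaining argument, which rounds them at several accuracies.

Fix a slot. Let $f$ be its LP schedule, $V$ the value of $f$, and $V_m$ the part served at $m$. Ignore replicas with $f_j=0$ and types with $\lambda_{ln}=0$ or $K_n=0$. Put $z_{jn}=f_{jn}/x_j$ and $z_j=\sum_nz_{jn}$. By (4),
$$z_{jn}\le\lambda_{ln},\qquad\kappa_lz_{jn}\le K_n,\qquad\omega_lz_j\le W_m.\tag{6}$$

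**Lemma 5.** *The draws of step 2 of Algorithm 1 support a schedule of expected value at least $(1-O(\log^2b/b))V$ in which each draw of $j$ serves at most $z_j$. The implied constant is absolute.*

*Proof. Step 1: rare replicas.* Call $j=(l,m)$ *rare* if $z_j>b^3V_m$. The rare replicas at one server have $\sum_jx_j\le b^{-3}$. Put $\sigma_j=0$ if $j$ is rare, and $\sigma_j=\omega_l/W_m$ otherwise.

Let $\hat\Omega$ be the maximum of $\sum_ju_j$, where $u_j=\sum_nu_{jn}$, over vectors $u$ that satisfy (1a), (1b) and
$$0\le u_{jn}\le\xi_jz_{jn},\qquad\sum_{j\text{ at }m}\sigma_ju_j\le1\quad\forall m.$$

Split an optimal $u$ equally among the draws of each replica. Cancel the work of a draw whenever another draw at its server is rare. Each server then has either no rare draw or at most one working draw, so (1c) holds by (6). By (5), the expected work cancelled at $m$ is at most $bV_m\cdot b\cdot b^{-3}=V_m/b$. It remains to bound $V-\mathbb E\hat\Omega$, and we may assume $\mathbb E\hat\Omega\le V$.

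*Step 2: prices.* For weights $w\ge0$, let $\Phi(w)$ be the maximum of $\sum_jw_ju_j$ under the same constraints, except those on servers. By LP duality there are prices $p_m\ge0$, depending on $\xi$, such that
$$\hat\Omega=\sum_mp_m+\Phi(w),\qquad\text{where }w_j=(1-\sigma_jp_m)^+.\tag{7}$$

The problem defining $\Phi$ splits over origins into fractional knapsacks with a cap on each type. These are solved greedily in order of $w_j/\kappa_l$. For a level $\tau>0$, let
$$Z_{ln}(\tau)=\sum_{j=(l,m):\,w_j>\tau\kappa_l}\xi_jz_{jn},\qquad Y_n(\tau)=\sum_l\kappa_l\min\{\lambda_{ln},Z_{ln}(\tau)\}.$$
The greedy solution gives
$$\Phi(w)=\int_0^\infty\sum_n\min\{K_n,Y_n(\tau)\}\,d\tau.$$

Call type $(l,n)$ *full* at level $\tau$ if $Z_{ln}(\tau)\ge\lambda_{ln}$ or $Y_n(\tau)\ge K_n$. Let $\alpha_{ln}(w)$ be $\kappa_l$ times the supremum of the levels at which it is full, or zero if there are none. This threshold is nondecreasing in $w$ and in $\xi$.

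At each level, the communication that $f$ spends on the full types of origin $n$ is at most $\min\{K_n,Y_n(\tau)\}$. Integrating gives $\sum_{j,n}f_{jn}\alpha_{ln}(w)\le\Phi(w)$. Also $V\le\sum_mp_m+\sum_jw_jf_j$, because $1\le\sigma_jp_m+w_j$ and $f$ satisfies (1c). With (7), we obtain
$$V-\hat\Omega\le\sum_{j,n}x_jz_{jn}\,(w_j-\alpha_{ln}(w))^+.\tag{8}$$

*Step 3: the surplus of the draws.* Fix any weights $w\ge0$ and add the draws one at a time, in any order. Define the *surplus* of a draw of $j$ as $\sum_nz_{jn}(w_j-\alpha_{ln}(w))^+$, computed just before it is added. We show that the surpluses sum to at most $3\Phi(w)$.

Consider the potential
$$\int_0^\infty\sum_n\min\Big\{3K_n,\sum_l\kappa_l\min\{2\lambda_{ln},Z_{ln}(\tau)\}\Big\}\,d\tau.$$
It starts at zero and ends at no more than $3\Phi(w)$. If $\alpha_{ln}<\tau\kappa_l<w_j$, then $(l,n)$ is not full at level $\tau$. In that case $Z_{ln}(\tau)<\lambda_{ln}$, and the inner sum is below $2K_n$. By (6), the draw raises the term of origin $n$ at this level by exactly $\kappa_lz_{jn}$. No term decreases, so each draw raises the potential by at least its surplus.

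*Step 4: rounding the prices.* Put $j$ in class $i\in\mathbb Z$ if $2^{i-1}<z_j\le2^i$. For a power of two $\delta\in(1/b,1/3]$, and $j=(l,m)$ in class $i$, define
$$k_{m,i}=1+\Big\lfloor\frac{p_m}{\delta2^i}\Big\rfloor,\qquad w^\delta_j=(1-\sigma_j\delta2^ik_{m,i})^+,$$
$$h^\delta_j=\sum_nz_{jn}\min\big\{\delta,\ (w_j^\delta-\alpha_{ln}(w^\delta))^+\big\}.$$
By (6), $\sigma_j2^i\le2$. Hence $w_j-2\delta\le w^\delta_j\le w_j$ and $\alpha_{ln}(w^\delta)\le\alpha_{ln}(w)$. So if $w_j-\alpha_{ln}(w)\in[3\delta,6\delta)$, the corresponding minimum equals $\delta$. These intervals cover $[6/b,1]$, and (8) yields
$$V-\hat\Omega\le\frac{6V}b+6\sum_\delta\sum_jx_jh^\delta_j.\tag{9}$$

*Step 5: one accuracy at a time.* Fix $\delta$. Add the draws class by class, from the highest class down. Within a class, the draws of $j$ arrive as a Poisson process of rate $x_j$ during the time interval $[0,b]$.

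Fix a class $i$, and let $M_i=\{m:2^i\le2b^3V_m\}$. At servers outside $M_i$, all replicas of class at least $i$ are rare and have weight 1. Moreover, $k_{m,i}$ determines $k_{m,i'}$ for all $i'\ge i$. So the vector $(k_{m,i})_{m\in M_i}$ determines $w^\delta$ on all classes at least $i$.

First replace this vector by a fixed vector $\mathbf k$ of positive integers. Let $h_j(s)$ be the resulting value of $h_j^\delta$ just before time $s$ in the processing of class $i$. For $j$ in this class, it is nonincreasing in $s$ and at most $J=\delta2^i$. Let $G_i$ be the sum of these values over the arrivals of class $i$. Let $H_i$ be the sum of $x_jh_j$ over class $i$, evaluated when the class is finished. The exponential martingale of a Poisson process gives
$$\mathbb E\exp\Big(\int_0^b\sum_{j\text{ in class }i}x_j\big(1-e^{-h_j(s)/J}\big)ds-\frac{G_i}J\Big)=1.$$
Since $1-e^{-y}\ge y/2$ on $[0,1]$, the variable $X_{\mathbf k}=(bH_i/2-G_i)/J$ satisfies $\mathbb Ee^{X_{\mathbf k}}\le1$.

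Put $A=2+3\log_2b$, so that $\sum_{k\ge1}k^{-A}\le1+b^{-3}$. By Jensen's inequality,
$$\mathbb E\sup_{\mathbf k}\Big(X_{\mathbf k}-A\sum_{m\in M_i}\ln k_m\Big)\le\ln\sum_{\mathbf k}\prod_{m\in M_i}k_m^{-A}\le|M_i|b^{-3}.$$
For the actual, sample-dependent vector, this gives
$$\frac b2\,\mathbb EH_i\le\mathbb EG_i+A\,\mathbb E\sum_m\delta2^i\ln k_{m,i}+2^i|M_i|b^{-3}.\tag{10}$$

Sum (10) over the nonempty classes, using four bounds.

- Later draws only raise thresholds, so $\sum_iH_i\ge\sum_jx_jh_j^\delta$.
- Step 3 gives $\sum_iG_i\le3\Phi(w^\delta)\le3\Phi(w)$.
- We have $k_{m,i}=1$ when $\delta2^i>p_m$, and $\ln(1+y)\le\sqrt y$. Hence $\sum_i\delta2^i\ln k_{m,i}\le\sum_{i:\delta2^i\le p_m}\sqrt{\delta2^ip_m}\le4p_m$.
- The definition of $M_i$ gives $\sum_i2^i|M_i|\le4b^3V$.

Together with (7), these yield
$$\frac b2\,\mathbb E\sum_jx_jh_j^\delta\le4A\,\mathbb E\hat\Omega+4V=O(V\log b).$$
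There are at most $\log_2b$ values of $\delta$, so (9) completes the proof. □

Lemmas 4 and 5 lead to the guarantee for the whole frame.

**Theorem 3.** *With a suitable rate $b$, Algorithm 1 is an $(\epsilon,\beta)$-algorithm, where, as $\epsilon\to0$:*

*1) $\beta=O(\epsilon^{-1}\log^2(1/\epsilon))$ for all instances;*

*2) $\beta=(1+o(1))\beta^*(\epsilon)$ for unit instances with $\max_mW_m\le(1/\epsilon)^{o(1)}$.*

*Proof.* The output is always $\beta$-feasible. We bound the loss from steps 3 and 4 of the algorithm.

The sampled cost divided by $B$ is a compound Poisson variable with mean at most $b$ and jumps at most 1. The same holds for the sampled storage at $m$ divided by $R_m$. (A zero limit is never exceeded.) By Bernstein's inequality, each exceeds $\beta-1=b+b^{2/3}$ with probability at most $\exp(-b^{1/3}/3)$. An extra draw added to the sample is therefore removed with probability at most $q=2\exp(-b^{1/3}/3)$.

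For 1), take the schedule of Lemma 5 in a slot of LP value $V$. By (5), the expected work lost with the removed draws is at most $\sum_jbx_jz_jq=bqV$.

For 2), fix a slot and mark each draw of $j=(l,m)$ independently with probability $f_j/(x_jW_m)$, which is at most 1 by (4). The marked draws give the distribution of Lemma 4, and each serves at most $W_m$. By (5), applied to the marked draws, the expected loss is again at most $bqV$.

Since $bq=o(b^{-2})$, summing over slots gives a relative loss of $O(\log^2b/b)$ in case 1). In case 2), where $W=b^{o(1)}$, it gives $((\ln2)^2+o(1))/(b\ln b)$. Solving for $b$ and using $\beta=(1+o(1))b$ proves both statements. □

### D. Complexity

Algorithm 1 solves one LP with $O(T|L||N|^2)$ variables and constraints, and then samples at most $|L||N|$ Poisson variables. The LP does not depend on $\epsilon$. The duplicates, sampling rounds and prices occur only in the analysis. Once the placement is fixed, each slot is scheduled optimally by an LP, as in [1].

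## V. Extension to Sampled Matchings

The same estimates answer a question about matchings, without any complexity assumption.

**Corollary 1.** *Let $x$ be a nonzero fractional matching in a bipartite graph, and keep each edge $j$ independently with probability $1-e^{-bx_j}$. Let $\nu$ be the size of a largest matching among the kept edges. As $b\to\infty$,*
$$\sup\Big(1-\frac{\mathbb E\nu}{\sum_jx_j}\Big)=\frac{(\ln2)^2+o(1)}{b\ln b},$$
*where the supremum is over all such graphs and all such $x$.*

*Proof.* For the upper bound, apply Lemma 4 with $W=1$. Make each left vertex an origin with one request for its own service, and each right vertex a server.

For the lower bound, take the graph of one slot in Theorem 1, with $\beta=\lceil b\rceil$ and all chain edges $o_{q,i-1}m_{q,i}$ present. Put $1-1/Q$ on each edge $o_{q,i}m_{q,i}$ and $1/Q$ on every other edge. This is a fractional perfect matching of value $Q\ell+1$. Each chain edge is kept with probability at most $1/2$, so a perfect matching survives with probability at most $Q2^{-\ell}\le1/\ln\beta$. The relative loss is thus at least $(1-1/\ln\beta)/(Q\ell+1)$. □

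## VI. Conclusions and Future Work

We determined how much extra storage and budget an efficient placement algorithm needs to come within $\epsilon$ of the optimum over a frame. Assuming NP ≠ RP, the overhead is asymptotically $(\ln2)^2/(\epsilon\ln(1/\epsilon))$ for unit instances with bounded computation capacities. In the unrestricted model it is $1/\epsilon$ up to logarithmic factors. These are worst-case asymptotic results, and we have not evaluated the algorithm by simulation.

Three questions remain open. The bounds for arbitrary instances differ by a factor of order $\log^3(1/\epsilon)$. For one slot, the exponent of $1/\epsilon$ lies between $1/2$ and $1$. Finally, our reductions use arbitrary indicators $a_{lnm}$, and indicators derived from geographic distance may allow a smaller overhead.
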